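# On the stability threshold of ProbitBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each leaf of a Probit Model Tree is fitted by ProbitBoost, which takes Newton steps on one greedily chosen feature at a time, without a line search. We ask how much label noise, or how much shrinkage, keeps this fit from running away. Suppose each label carries at least a fraction $q$ of the weight at every feature vector. We prove that (1) there is an exact critical shrinkage $\nu^*(q)$, asymptotic to $2q$ as $q\to0$. Below it every run is bounded. Above it the run started at zero can have exponentially growing risk, even in a correctly specified probit model. Without shrinkage, the critical noise level is about 34.5%. (2) With two features and a strongly convex risk, every run is bounded. With three features, every fixed shrinkage fails on an open set of distributions, where the test error goes from almost 0 to almost 1. (3) Newton's method on all features at once cannot run away when the maximum likelihood estimate exists.

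**Keywords:** ProbitBoost · Probit Model Tree · Newton boosting · Shrinkage · Label noise

## 1 Introduction

A model tree fits a small regression in each cell of a partition. Qin and Huang (2023) introduced the Probit Model Tree (PMT) as the base learner of their bagging-boosting method SBPMT. Its leaves are fitted by the ProbitBoost algorithm of Zheng and Liu (2012), with simple weighted least squares as the weak learner. They prefer the probit link for its self-correction: a badly misclassified observation keeps a large working weight, while in LogitBoost its weight vanishes. Their Lemma 3 asserts that no round increases the probit risk, and they conclude that the number of rounds needs no control.

Self-correction has a blind spot. An observation on the correct side of the boundary has little working weight, so a Newton step can throw it far to the wrong side. Correcting that error can create a larger one elsewhere. Label noise works against this, because it keeps some working weight at every feature vector. Shrinking the steps also works against it. How much of either is needed?

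We find the exact boundary. We also show that the instability is caused by updating one feature at a time, and that under label noise it first appears with three features. In particular, Lemma 3 of Qin and Huang is false, and no fixed shrinkage repairs it.

Section 2 reviews earlier work and Section 3 describes the algorithm. Section 4 gives the results, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 Related works for Newton-type boosting

Friedman, Hastie and Tibshirani (2000) introduced Newton steps into boosting. Böhning and Lindsay (1988) had shown that Newton's method need not be monotone on a concave likelihood, and that a global curvature bound restores monotonicity. Schulte and Rügamer (2025) used such a bound to obtain linear rates for first-order componentwise boosting. Sun, Zhang and Zhou (2014) obtained rates for LogitBoost with clamped probabilities.

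The closest work is Zozoulenko, Falkowski, Cass and Gonon (2026a). They proved descent and a linear rate for Newton boosting on an $S$-smooth, $\mu$-strongly convex risk when the learning rate is below $2\mu/S$. They illustrated divergence with the loss $\sqrt{1+f^2}$, which is not strongly convex. There and in (2026b) they developed globally convergent modifications. Our Theorem 1 supplies a matching converse to their learning-rate condition within probit regression, for the greedy selection rule and the zero initialization.

Chak, Rico and Zanella (2026) characterized the data sets with strongly convex probit risk. Our examples have this property, so it does not suffice for stability.

Two of our devices have counterparts for gradient descent on the logistic loss. Meng, Orvieto, Cao and De Sa (2024) built cycles from observations that are dormant for most of an orbit. Musat and Boumal (2026) added a coordinate and an observation to reach a prescribed state from zero.

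## 3 ProbitBoost with shrinkage

### 3.1 The probit loss

Let $Q=-\log\Phi$, $\lambda=-Q'=\phi/\Phi$ and $h(z)=Q''(z)=\lambda(z)(z+\lambda(z))$. The function $h$ decreases strictly from $1$ to $0$, and $h(0)=2/\pi$ (Sampford, 1953; see also Lemma 2 of Qin and Huang). Consequently

$$0<\lambda(z)-(-z)_+\le\lambda(0).\tag{1}$$

The expansion of Mills' ratio gives $z+\lambda(z)=|z|^{-1}+O(|z|^{-3})$ and $1-h(z)\sim z^{-2}$ as $z\to-\infty$. Also $h(z)\sim z\phi(z)$ as $z\to+\infty$. Hence

$$\sup_z\ h(z)\big(z+\lambda(z)/h(z)\big)^2<\infty.\tag{2}$$

### 3.2 The algorithm

A data set consists of pairs $(\mathbf x_i,Y_i)\in\mathbb R^p\times\{-1,1\}$ with positive weights $w_i$. Rescaling all weights does not affect the algorithm, and we normally let them sum to one. We assume that the vectors $(1,\mathbf x_i)$ span $\mathbb R^{p+1}$. For $\theta=(b,\beta)$, put

$$f(\mathbf x)=b+\beta^T\mathbf x,\qquad P(\theta)=\sum_i w_iQ(Y_if(\mathbf x_i)).$$

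Given the margins $m_i=Y_if(\mathbf x_i)$, a round forms the Newton weights and working responses

$$\omega_i=w_ih(m_i),\qquad z_i=Y_i\lambda(m_i)/h(m_i).$$

It regresses $z$ on each single feature and an intercept, with weights $\omega$. It selects the fit with the smallest weighted squared residual and adds $\nu$ times that fit to $f$. Throughout, $0<\nu\le1$. A PMT uses $\nu=1$ and starts at zero.

Equivalently, let $g_j$ and $H_j$ be the gradient and Hessian of $P$ in $(b,\beta_j)$. The round selects a feature with the largest *score*

$$D_j=g_j^TH_j^{-1}g_j$$

and subtracts $\nu H_j^{-1}g_j$ from $(b,\beta_j)$. Ties may be broken arbitrarily. With expectations in place of sums, this also defines ProbitBoost on a distribution. We write $\theta^B$ for the parameter after $B$ rounds.

## 4 Theoretical analysis of ProbitBoost

### 4.1 Setup and notation

Let $0<q<1/2$. A data set is *$q$-noisy* if, at each distinct feature vector, the label $+1$ carries a fraction $\eta\in[q,1-q]$ of the weight. This is a grouped-data version of the noise floor in the model of Mease and Wyner (2008), which Qin and Huang simulate. The loss per unit weight at such a feature vector is

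$$\psi_\eta(f)=\eta Q(f)+(1-\eta)Q(-f).$$

Define

$$m(q)=\inf_f\psi_q''(f),\qquad \nu^*(q)=\frac{2m(q)}{1-q},\qquad \frac{q_0}{1-q_0}=\inf_f\frac{1-h(-f)}{h(f)}.$$

The last ratio is positive and continuous, with limits $1$ and $\infty$, so $q_0>0$. If $q<q_0$, then $\psi_q''<1-q$ everywhere.

For $\eta\in[q,1-q]$, the value $\psi_\eta''(f)$ is a convex combination of $\psi_q''(f)$ and $\psi_q''(-f)$. Thus

$$m(q)\le\psi_\eta''(f)\le1-q+h(|f|).\tag{3}$$

We have $2q/\pi\le m(q)\le q$, so every $q$-noisy data set has strongly convex risk. Moreover, $m(q)\ge\min\{qh(-R),(1-q)h(R)\}$ for every $R$. This gives $\nu^*(q)\sim2q$ as $q\to0$.

Our examples are built from *sites*. A site $(a,W,\eta)$ puts weight $W/2$ at $a$ with positive fraction $\eta$, and weight $W/2$ at $-a$ with positive fraction $1-\eta$.

**Lemma 1.** *On data made of sites, a run with initial intercept zero keeps intercept zero. With $L(\beta)=\sum W\psi_\eta(a^T\beta)$, its scores and updates are*

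$$D_j=\frac{(\partial_jL)^2}{\partial_j^2L},\qquad \beta_j\leftarrow\beta_j-\nu\frac{\partial_jL}{\partial_j^2L}.\tag{4}$$

*Proof.* A site contributes $\frac W2[\psi_\eta(a^T\beta+b)+\psi_\eta(a^T\beta-b)]$, which is even in $b$. Hence $\partial_bP$ and all $\partial_b\partial_jP$ vanish at $b=0$. ∎

### 4.2 The exact threshold

We first construct a runaway orbit from a suitable starting point.

**Lemma 2.** *Let $\nu>\nu^*(q)$, and let $k>(2-\nu)/(\nu-\nu^*(q))$ be an integer. There are $k+1$ linearly independent sites in $\mathbb R^{k+1}$ with $\eta=q$, a number $\rho>1$, and an orbit of (4) on which every selection is unique. The selected score at time $t$ is asymptotic to a positive multiple of $\rho^{2t}$.*

The sites take turns. One sits where the curvature is nearly minimal, so its feature gets the best score, and the step throws it far to the wrong side. The next $k$ steps bring it back while throwing each of the other sites somewhat farther. The next lemma connects this orbit to zero.

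**Lemma 3.** *One feature and one site with $\eta\in[q,1-q]$ can be added to the data of Lemma 2, preserving linear independence, so that the following holds. After finitely many rounds, the run from zero reproduces on the old sites the fitted values of a tail of that orbit.*

**Theorem 1 (Stability threshold).** *Let $0<q<1/2$.*

*(a) If $\nu<\nu^*(q)$, every run on every $q$-noisy data set is bounded.*

*(b) If $q<q_0$ and $\nu\le\nu^*(q)$, every such run has nonincreasing risk and converges linearly to the maximum likelihood estimate.*

*(c) If $\nu>\nu^*(q)$, there are a $q$-noisy data set and constants $c>0$, $\rho>1$ for which the run from zero satisfies*

$$P(\theta^B)\ge c\rho^{2B}\qquad\text{for all }B.$$

*The label frequencies of this data set follow a linear probit model exactly.*

*Proof.* Let $D$ be the selected score and $d(\mathbf x)$ the selected fit before shrinkage. Group the observations by feature vector, with group weights $W$ summing to one. Then

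$$\sum W\psi_\eta'(f)\,d=-D,\qquad \sum W\psi_\eta''(f)\,d^2=D,$$

so $\sum Wd^2\le D/m(q)$. Taylor's formula, (3) and $\int h(|s|)\,ds=2\lambda(0)$ give

$$P(\theta^{B+1})-P(\theta^B)\le-\nu\Big(1-\frac{\nu}{\nu^*(q)}\Big)D+2\lambda(0)\,\nu\sqrt{D/m(q)}.\tag{5}$$

The Hessian of $P$ is bounded above and below. Therefore $D$, $|\nabla P|^2$ and $P-\min P$ are comparable up to constant factors.

For (a), inequality (5) shows that the risk decreases whenever $D$ exceeds some constant. The remaining parameters form a bounded set, and the steps from that set are bounded. Hence the risk and the parameters stay bounded.

For (b), we have $\psi_\eta''<1-q$, so the last term of (5) can be dropped. The run then stays in a compact convex sublevel set, on which $\psi_\eta''\le M'<1-q$. Each round lowers the risk by at least $\nu(1-\nu M'/(2m(q)))D$. This is at least a fixed positive multiple of $P-\min P$.

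For (c), Lemmas 2 and 3 give the growth of the score, and hence of the risk. The sites are linearly independent, so some $\beta$ satisfies $a^T\beta=\Phi^{-1}(\eta)$ at all of them. ∎

**Remark.**

1. Apart from its endpoint, part (b) is the $2\mu/S$ condition of Zozoulenko et al. (2026a) applied to this loss. The main new assertion is (c). For $q<q_0$, the worst case passes directly from linear convergence to exponential growth.
2. The function $\nu^*$ is continuous and increasing. Numerically, $\nu^*(0.1)\approx0.21$, $q_0\approx0.34$, and $\nu^*(q)=1$ at $q\approx0.345$. No proof uses these decimals. The bound $m(q)\le q$ already shows that $\nu=1$ fails for every $q<1/3$. For $q<1/5$, four features and eight distinct feature vectors suffice.
3. The proof of Lemma 3 in Qin and Huang uses $Q'''<0$ to fix the sign of a remainder that is cubic in the change of margin. That change can have either sign.

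### 4.3 The number of features

The example in Theorem 1 is finely tuned, and it uses many features near the threshold. We now ask how many features are needed at all, and whether the failure survives sampling.

**Theorem 2.** *If $p\le2$ and $P$ is strongly convex, every run is bounded, for every $\nu\in(0,1]$.*

**Theorem 3.** *Let $\nu\in(0,1]$ and $0<\varepsilon<1/2$. There are a closed ball $\mathcal X\subset\mathbb R^3$ and a nonempty weakly open set $\mathcal U$ of distributions on $\mathcal X\times\{-1,1\}$ with the following property. Train ProbitBoost from zero on any member of $\mathcal U$, and evaluate it on any member of $\mathcal U$. After one round, the misclassification error is below $\varepsilon$. For all large $B$, the error exceeds $1-\varepsilon$ and the probit risk is at least $c\,4^B$, for some $c>0$.*

Flipping labels with a small probability $q$ in a finitely supported member of $\mathcal U$ gives a $q$-noisy member. So the dimension in Theorem 2 is sharp.

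**Corollary 1.** *For each $\nu$ and $\varepsilon$, there are $q>0$ and a distribution with a feature density on $\mathbb R^3$ and $q\le\Pr(Y=1\mid\mathbf x)\le1-q$ such that the following holds. Almost surely, for all large $n$, the run on an unweighted i.i.d. sample of size $n$ satisfies the conclusions of Theorem 3, on both the sample and the population.*

*Proof.* Slightly smooth the features and flip the labels of a member of $\mathcal U$. The result lies in $\mathcal U$, and its empirical distributions converge weakly to it almost surely. ∎

A random subsample of size $\lfloor\alpha n\rfloor$ is itself an i.i.d. sample. With probability tending to one, the same failure therefore occurs on each of any fixed number of subagged samples.

### 4.4 Updating all features together

Self-correction does protect the ordinary Newton map $N(\theta)=\theta-(\nabla^2P)^{-1}\nabla P$. This requires no noise floor.

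**Theorem 4.** *Suppose that no nonzero affine $f$ has $Y_if(\mathbf x_i)\ge0$ for all $i$, that is, the maximum likelihood estimate exists. Then the $(p+1)$-fold iterate of $N$ has bounded range.*

From round $p+1$ on, all Newton runs thus lie in one bounded set, wherever they start.

## 5 Discussion

Fitting one feature at a time avoids a matrix inversion, but Theorems 3 and 4 show that it gives up a stability property of probit regression. Shrinkage restores stability uniformly only when it is matched to the noise level. A simple known remedy is to fit $Y_i\lambda(m_i)$ with the original weights $w_i$. Since $h<1$, that first-order step never increases the risk (Böhning and Lindsay, 1988; Schulte and Rügamer, 2025).

Our results are worst-case statements about the fit in one leaf. They do not determine the error of the full SBPMT ensemble, where CART chooses the leaves and AdaBoost reweights them. Theorems 1(a), 2 and 4 assert boundedness, not convergence. We have not settled the endpoint $\nu=\nu^*(q)$ for $q\ge q_0$, or the exact threshold in a fixed dimension $p\ge3$.

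## Appendix A. Lemma 2 proof

Put $\psi=\psi_q/(1-q)$. Then $\inf\psi''=\nu^*/2$. As $r\to+\infty$, we have $\psi''(r)\to1$ and $\psi'(r)/r\to1$.

**Constants.** Note that $k\ge2$. For $\rho\ge1$ and $1\le l\le k$, let

$$c=\frac1{\rho+\dots+\rho^k},\qquad s_l=c(1+\rho+\dots+\rho^{l-1}),\qquad \sigma=c\sum_{l=1}^ks_l,\qquad \kappa=\nu\sigma-kc^2.$$

At $\rho=1$,

$$\sigma=\frac{k+1}{2k}<1,\qquad \kappa=\frac\nu2-\frac{2-\nu}{2k},\qquad (1+c)s_l-\sigma=\sigma\Big(\frac{2l}k-1\Big).$$

By continuity, we can fix $\rho>1$ such that

$$\nu^*/2<\kappa<1,\qquad \big((1+c)s_l-\sigma\big)^2<\sigma/\nu\quad(1\le l\le k).\tag{6}$$

Now $kc<1$. With indices modulo $k+1$, take

$$L(\beta)=\sum_i\psi(r_i),\qquad r_i=\beta_i-c\sum_{j\ne i}\beta_j.$$

The map $\beta\mapsto r$ has eigenvalues $1+c$ and $1-kc$, so the sites are independent. By (6), there is a compact interval $I$ at whose endpoints $\psi''-\kappa$ has opposite signs. Set $\Delta=|I|/(1-kc)$.

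**Backward construction.** We seek positions $u_t\in I$ and steps $J_t$ with $|J_t-\rho^t|\le\Delta$. Writing $R_{t,l}=u_{t+l}+c(J_t+\dots+J_{t+l-1})$, we require, for all large $t$,

$$J_t=u_{t+k+1}-u_t+c(J_{t+1}+\dots+J_{t+k}),\tag{7}$$

$$\psi''(u_t)=\frac{\nu}{J_t}\Big(c\sum_l\psi'(R_{t,l})-\psi'(u_t)\Big)-c^2\sum_l\psi''(R_{t,l}).\tag{8}$$

Fix a horizon $T$. For $t\ge T$, take $J_t=\rho^t$ and any $u_t\in I$. Suppose all terms after time $t$ have been chosen. For each candidate $u_t\in I$, define $J_t$ by (7). Then

$$|J_t-\rho^t|\le|I|+kc\Delta=\Delta,\qquad R_{t,l}=s_l\rho^t+O(1).$$

So the right side of (8) tends to $\nu\sigma-kc^2=\kappa$ as $t\to\infty$, uniformly in $T$ and in all choices. For $t\ge t_0$, with $t_0$ independent of $T$, the intermediate value theorem gives a solution $u_t\in I$ of (8).

This constructs the sequences from $T-1$ down to $t_0$. A diagonal subsequence as $T\to\infty$ gives (7) and (8) for every $t\ge t_0$.

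**Verification.** At time $t$, take the state $r_t=u_t$ and $r_{t+l}=R_{t,l}$ for $1\le l\le k$. Equation (8) says that the update (4) of coordinate $t$ adds $J_t$. The new values are

$$u_t+J_t=R_{t+1,k},\qquad R_{t,1}-cJ_t=u_{t+1},\qquad R_{t,l}-cJ_t=R_{t+1,l-1}\quad(l\ge2).$$

These form the state at time $t+1$.

It remains to check the selection. Coordinate $t$ has gradient $(-\sigma+o(1))\rho^t$ and curvature $\kappa+kc^2+o(1)=\nu\sigma+o(1)$. Its score is $(\sigma/\nu+o(1))\rho^{2t}$. Coordinate $t+l$ has gradient $((1+c)s_l-\sigma+o(1))\rho^t$ and curvature at least $\psi''(R_{t,l})=1+o(1)$. By (6), coordinate $t$ is the unique choice for all large $t$. Start the orbit there. ∎

## Appendix B. Lemma 3 proof

Write $\beta^t$ for the orbit and $D^t$ for its selected score. Since $D^t\to\infty$, we may discard initial terms and assume $D^t\ge D^0>0$ for all $t$.

**An auxiliary iteration.** Fix $\alpha\in(1-\nu,1)$. For $\eta\in(1/2,1-q]$, the function $\chi=\psi_\eta$ has minimizer $\xi^*=\Phi^{-1}(\eta)>0$. Consider the map $\xi\mapsto\xi-\nu\chi'(\xi)/\chi''(\xi)$ on $U=[-\xi^*,3\xi^*]$. As $\eta\downarrow1/2$, its derivative tends to $1-\nu$ and $\chi''$ tends to $2/\pi$, uniformly on $U$. We can therefore fix $\eta$ so that the map is a contraction of $U$ and its iterates $\xi_i$ from zero satisfy

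$$e_{i+1}\le\alpha^2e_i,\qquad\text{where } e_i=\chi'(\xi_i)^2/\chi''(\xi_i)\asymp(\xi_i-\xi^*)^2.$$

There are arbitrarily large $W$ for which no $We_i$ lies in $(\alpha D^0,D^0/\alpha)$. If all $e_i$ are positive, take $W=D^0/(\alpha e_i)$ with $i$ large. Otherwise every large $W$ works. Let $T$ be the first index with $We_T\le\alpha D^0$. All limits below are taken along these $W$. In particular, $\xi_T\to\xi^*$.

**The enlarged data.** For $s\in[1/(2\xi^*),2/\xi^*]$, consider

$$L(\beta+s\xi\beta^0)+W\chi(\xi).$$

This risk arises by giving each old site $a$ the new feature value $s\,a^T\beta^0$, and adding a site at $(0,\dots,0,1)$. The sites remain independent.

Let $\xi_i'(s)$ be the result of updating only $\xi$ for $i$ rounds from zero. On $U$, this update differs from the contraction above by $O(1/W)$. Hence $\xi_i'(s)=\xi_i+O(1/W)$, uniformly in $i$ and $s$. The intermediate value theorem gives an $s$ with $s\,\xi_T'(s)=1$. Fix this $s$, and note that $s\to1/\xi^*$.

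At $(0,\xi_i')$, the square root of the score of $\xi$ is

$$(1+O(1/W))\sqrt{We_i}+O(W^{-1/2}).$$

The old features have the scores of $L$ at $s\xi_i'\beta^0$, which are bounded by a constant $C$.

Let $i<T$, so that $We_i\ge D^0/\alpha$. If $We_i>2C$, then $\xi$ is selected for large $W$. If $We_i\le2C$, then $s\xi_i'=1+o(1)$, so the old scores are at most $D^0+o(1)$. Again $\xi$ is selected. After $T$ rounds, the argument of $L$ is therefore exactly $\beta^0$.

Finally, $|\nabla L(\beta^t)|\le C'\sqrt{D^t}$, because $L$ has bounded second derivatives. When the argument of $L$ is $\beta^t$ and $\xi=\xi_T'$, the square root of the score of $\xi$ is at most

$$\sqrt{\alpha D^0}+O(W^{-1/2})\big(1+|\nabla L(\beta^t)|\big)\le\big(\sqrt\alpha+O(W^{-1/2})\big)\sqrt{D^t},$$

uniformly in $t$. For large $W$, the new feature is never selected again. ∎

## Appendix C. Theorem 2 proof

Use the inner product with weights $\omega_i$, and put $\zeta_i=f(\mathbf x_i)+z_i$. By (2),

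$$\|\zeta\|_\omega\le C\tag{9}$$

for an absolute constant $C$. If $p=1$, the unshrunk step replaces $f$ by the projection of $\zeta$ on the affine functions. Its coefficients are bounded by strong convexity, and the claim follows.

Let $p=2$. Write $\sigma_1,\sigma_2$ for the norms of the $\omega$-centered features and $r$ for their correlation. The Gram matrix of $1,x_1,x_2$ is $\nabla^2P$. So, uniformly in $\theta$, the $\sigma_j$ are bounded above and away from zero, and $|r|\le\bar r<1$.

Let $\Pi_1$ be the projection on the span of $1,x_1$. The unshrunk step on feature 1 produces the function $\beta_2x_2+\Pi_1(\zeta-\beta_2x_2)$. Its residual has norm

$$\|(I-\Pi_1)(\zeta-\beta_2x_2)\|_\omega=|\beta_2|\sigma_2\sqrt{1-r^2}+O(1).$$

The symmetric formula holds for feature 2. If feature 1 is selected, then $|\beta_2|\sigma_2\le|\beta_1|\sigma_1+O(1)$. Its unshrunk new coefficient is $-r\sigma_2\beta_2/\sigma_1+O(1)$. Therefore

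$$|\beta_1^{\rm new}|\le(1-\nu+\nu\bar r)|\beta_1|+O(1).$$

The same argument applies when feature 2 is selected, so both slopes stay bounded. The intercept satisfies $b^{\rm new}=(1-\nu)b+O(1+|\beta|)$ and is bounded too. ∎

## Appendix D. Theorem 3 proof

Put

$$\gamma=1-\frac{\nu}{20},\qquad g(z)=\frac{1+\delta^2z/10}{1+\delta^2/100},\qquad g_1=g(1),$$

where $0<\delta\le\nu/10$ is chosen so that $\nu g_1\ne1$. We will choose large constants $\rho$, $\Lambda$ and $S$, in that order. With indices modulo 3, define seven linear forms:

$$A_j=\beta_j-\frac{\nu\beta_{j+1}}\rho-\frac{3\beta_{j-1}}{\rho^2},\qquad E_j=\delta\Big(\beta_j-\gamma\rho\beta_{j-1}-\frac{\nu\beta_{j+1}}{10\rho}\Big),$$

$$G=\Lambda(\beta_2-\rho g_1\beta_1)+(\beta_2-\beta_3)/\Lambda.$$

Let $F_0=\frac12\sum_\ell\ell_+^2$, summed over these forms, and let $F=F_0-\beta_1$. We first study (4) for these piecewise quadratic functions. The forms $A_j$ drive the growth, the $E_j$ prevent a step from being undone, and $G$ guides the first rounds.

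**Step 1: a jump.** For $\beta_j>0$, the coordinates in *frame $j$* are

$$x=\rho^2\beta_{j+1}/\beta_j,\qquad y=\rho\beta_{j-1}/\beta_j,\qquad z=1-\gamma y.$$

Scale to $\beta_j=1$. For bounded $x,y$,

$$\begin{aligned}
A_j&=1+O(\rho^{-3}), & E_j&=\delta z+O(\rho^{-3}),\\
A_{j-1}&=(y-\nu)/\rho+O(\rho^{-4}), & E_{j-1}&=\delta(y-\gamma x-\nu/10)/\rho,\\
A_{j+1}&=(x-\nu y-3)/\rho^2, & E_{j+1}&=-\delta\gamma\rho+O(\rho^{-2}).
\end{aligned}$$

Ignore $G$ for the moment, and suppose that

$$0\le x\le2,\qquad |y-1|\le\delta^2/10,\qquad E_{j-1}<0,\qquad A_{j-1}\ne0.\tag{10}$$

Then $|z-\nu/20|\le\delta^2/10$, so $z$ lies in a compact subset of $(0,0.06)$. The positive forms are $A_j$, $E_j$ and possibly $A_{j-1}$. Up to factors $1+o(1)$ as $\rho\to\infty$, the derivatives of $F_0$ are as follows.

| Coordinate | Gradient | Curvature | Score |
|---|---|---|---|
| $j+1$ | $-\frac\nu\rho(1+\delta^2z/10)$ | $\frac{\nu^2}{\rho^2}(1+\delta^2/100)$ | $\frac{(1+\delta^2z/10)^2}{1+\delta^2/100}$ |
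| $j$ | $1+\delta^2z$ | $1+\delta^2$ | $\frac{(1+\delta^2z)^2}{1+\delta^2}$ |
| $j-1$ | $-\delta^2\gamma\rho z$ | $\delta^2\gamma^2\rho^2$ | $\delta^2z^2$ |

The first score is strictly the largest, because $(1+0.06\delta^2)^2(1+\delta^2/100)<1+\delta^2$. The update makes $\beta_{j+1}=\rho(g(z)+o(1))$. In frame $j+1$, the new coordinates are

$$(x',y')=\Big(\frac y{g(z)},\frac1{g(z)}\Big)+o(1),\qquad\text{where}\quad 1+\frac{\delta^2}{400}<\frac1{g(z)}\le1+\frac{\delta^2}{100}.\tag{11}$$

A gradient error of order $\rho^{-2}$ changes none of these limits. Hence they also hold for $F$ whenever the unscaled $\beta_j$ is at least $\rho^2/4$.

Define the cones

$$K_j=\{\beta_j>0,\ \ 1\le x\le2,\ \ 1+\delta^2/400\le y\le1+\delta^2/50\}.$$

Condition (10) holds on $K_j$. On $K_1,K_2,K_3$, the ratio $\beta_2/(\rho\beta_1)$ equals $x/\rho^3$, $1/y$ and $y/x$ respectively. Each is at most $1+\delta^2/50<g_1$, so $G<0$ on the cones for large $\Lambda$. Thus no form vanishes on $K_j$. By (11), a round maps $K_j$ into the interior of $K_{j+1}$ and more than triples the largest coordinate.

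**Step 2: reaching the cones.** Run (4) on $F$ from zero. At the origin, give every term $\frac12\ell_+^2$ the second derivative $2/\pi$ in $\ell$. Only coordinate 1 has nonzero gradient, so the first round leads to $(w,0,0)$ with

$$w=\frac{\nu\pi}{2\sum_\ell(\partial_1\ell)^2}\in(0,1).$$

On this ray, $A_1$ and $E_1$ are positive and the other forms are negative. The scores are

$$D_1=\frac{(1-(1+\delta^2)w)^2}{1+\delta^2},\qquad D_2=\frac{(1+\delta^2/10)^2}{1+\delta^2/100}\,w^2,\qquad D_3=(\delta^2+o(1))w^2.$$

Each step on coordinate 1 moves $w$ a fraction $\nu$ of the way to $1/(1+\delta^2)$. So coordinate 2 is eventually selected, at some $w\in[1/3,1]$. Ties occur at no more than two values of $w$, and excluding countably many $\Lambda$ avoids them. The step gives exactly $\beta_2=\rho g_1\beta_1$.

In frame 2 we now have $x=0$ and $y=1/g_1\in(1-\delta^2/10,1)$, with $y\ne\nu$. As long as only $\beta_3$ changes and $\beta_3<\beta_2$, we have $G=(\beta_2-\beta_3)/\Lambda>0$. For fixed $\rho$, this makes $D_1,D_2=O(\Lambda^{-2})$. It changes the derivatives in coordinate 3 by only $O(\Lambda^{-2})$.

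Consider, then, repeated steps on coordinate 3 with $G$ omitted, scaled to $\beta_2=1$. Initially $E_1=\delta(y-\nu/10)/\rho>0$. While $E_1>0$,

$$\partial_3F=-\delta\gamma\rho E_1-\frac\nu\rho(1+\delta^2z/10)+O(\rho^{-3}),\qquad \partial_3^2F=\delta^2\gamma^2\rho^2+O(\rho^{-2}).$$

Hence $\beta_3$ increases and

$$E_1^{\rm new}=(1-\nu)E_1-\frac{\nu^2(1+\delta^2z/10)}{\delta\gamma\rho^2}+O(\rho^{-4}).\tag{12}$$

After finitely many steps, $E_1\le0$ and $0\le x\le1+O(1/\rho)$. Each iterate of this recursion is a rational function of $\rho$. By (12), none is identically zero. Excluding countably many $\rho$ therefore ensures $E_1<0$ at the exit, where (10) then holds.

At each of these finitely many points, including the exit, $D_3>0$. So for large $\Lambda$, uniformly in $w\in[1/3,1]$, the greedy run takes these steps up to $O(\Lambda^{-2})$. It then takes the jump (11) in coordinate 3.

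After that jump, $G<0$ and $\beta_3\ge\rho^2/4$. In frame 3,

$$1-\delta^2/10\le x\le2,\qquad 1+\delta^2/400<y<1+\delta^2/50.$$

Condition (10) holds again, and the next round enters the interior of $K_1$. Along this finite path every selection is unique, and no form vanishes except at the origin.

**Step 3: probit data.** Let $V=\beta_1-2\rho(\beta_2+\beta_3)$. It is positive after the first round and negative on all three cones. Take the nine sites with $\eta=1$ whose risk is

$$L_S(\beta)=S^{-2}\sum_\ell Q(-S\ell(\beta))+\frac{S}{\lambda(0)}Q(\beta_1/S)+S^2Q(S^{-3}V(\beta)).$$

As $S\to\infty$, the three parts behave as follows.

- By (1), the gradient of the sum is $\nabla F_0+O(1/S)$, uniformly. Its curvature factors $h(-S\ell)$ tend to $1$, $0$ or $2/\pi$ according as $\ell$ is positive, negative or zero.
- The derivative of the middle term tends to $-1$ locally uniformly, and lies in $[-1,0]$ when $\beta_1\ge0$. Its curvature is $O(1/S)$.
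- The last term has gradient $O((1+|\beta|)/S)$ and Hessian $O(S^{-4})$.

For large $S$, the run from zero follows the finite path of Step 2. By Step 1, it then circulates through the interiors of the cones forever, at least tripling its largest coordinate each round. For large $S$, the last site also carries more than a fraction $1-\varepsilon$ of the weight. Fix such an $S$. Let $\mathcal P_0$ be the resulting distribution, and let $\mathcal X$ contain its feature vectors in its interior.

**Step 4: openness.** Put $\widetilde K_j=\{(b,\beta):\beta\in K_j,\ |b|\le\tau\beta_j\}$. For small $\tau>0$, the margin at each atom of $\mathcal P_0$ has a fixed sign on $\widetilde K_j$ and has size at least $c\beta_j$. The same holds on a small neighborhood of each atom.

Let $P_j$ be half the weighted sum of $f(\mathbf x)^2$ over the atoms misclassified on $\widetilde K_j$. By the symmetry of sites, $P_j$ is there a positive multiple of

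$$c_jb^2+F_0(\beta)+\tfrac12S^{-4}V(\beta)^2,\qquad c_j>0.$$

A round on $P_j$ multiplies $b$ by $1-\nu$, and $b$ contributes equally to all scores. Provided $S$ was chosen large enough, the round uniquely selects feature $j+1$. It maps $\widetilde K_j$ into the interior of $\widetilde K_{j+1}$ and at least triples the largest slope.

Now let $P$ be the probit risk of a distribution $\mathcal P$ on $\mathcal X\times\{-1,1\}$. By (1) and the limits of $h$,

$$|\nabla P-\nabla P_j|/\beta_j\to0,\qquad \nabla^2P-\nabla^2P_j\to0,$$

uniformly on $\widetilde K_j$, as $\beta_j\to\infty$ and $\mathcal P\to\mathcal P_0$ weakly. The slice $\beta_j=1$ of $\widetilde K_j$ is compact. Hence there are a number $R$ and a weak neighborhood of $\mathcal P_0$ on which a round maps $\widetilde K_j\cap\{\beta_j>R\}$ into $\widetilde K_{j+1}$ and at least doubles the largest slope.

The run on $\mathcal P_0$ reaches the interior of one of these sets after finitely many unique selections. Those rounds depend continuously on the distribution, so the same happens throughout a smaller open neighborhood $\mathcal U$.

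Shrink $\mathcal U$ once more, so that each member gives mass greater than $1-\varepsilon$ to small neighborhoods of the two atoms of the last site, and its first round classifies those neighborhoods correctly. On $\widetilde K_j$ their margins are at most $-c\beta_j$. This gives both error bounds. The risk bound follows from $Q(-s)\ge s^2/2$ for $s\ge0$. ∎

## Appendix E. Theorem 4 proof

A Newton step replaces $f$ by the $\omega$-projection $f^+$ of $\zeta$ on the affine functions. By (9), which needs no assumption on the data,

$$w_i\,h(m_i)\,f^+(\mathbf x_i)^2\le C^2\qquad\text{for every }i.\tag{13}$$

So if a margin is bounded above before a step, it is bounded in absolute value after the step.

Suppose there are starting points $\theta_n$ with $|N^{p+1}(\theta_n)|\to\infty$. Since $N$ is continuous, $|N^t(\theta_n)|\to\infty$ for each $0\le t\le p+1$. Pass to a subsequence along which, at each of these times, the direction of the parameter converges and every margin converges in $[-\infty,\infty]$.

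Let $V_t$ be the span of the vectors $(1,\mathbf x_i)$ whose margins have finite limits at time $t$. By hypothesis, the limiting direction at time $t$ has a negative margin at some observation. That margin tends to $-\infty$, so the corresponding vector lies outside $V_t$. By (13), for $t\le p$, the space $V_{t+1}$ contains both this vector and $V_t$.

Thus $\dim V_{p+1}=p+1$. The fitted values at time $p+1$ are then bounded on a spanning set, so $N^{p+1}(\theta_n)$ is bounded. This is a contradiction. ∎
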